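\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathsf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{A sharp moment criterion for the asymptotic normality\\ of degenerate quantum U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider completely degenerate $U$-statistics of fixed order $r$ of $n$ independent quantum systems. The dimensions, states and kernels may all vary with $n$, and each system has vanishing influence. For classical variables, de Jong's theorem derives a normal limit from the convergence of the fourth moment. We prove that, if the mixed moments of the subsample statistics are bounded up to order $2r+4$, a normalised quantum $U$-statistic is asymptotically normal if and only if its even moments up to order $2r+2$ converge to the Gaussian ones. The order $2r+2$ is optimal for every $r$, even for symmetric kernels and i.i.d.\ states. The same criterion, applied to mixed moments, characterises joint convergence to a Gaussian state of a CCR algebra. If the moment bound is dropped, no finite number of moments suffices in general, already for $r=2$. For statistics commuting with the state, the fourth moment suffices and the bound is not needed.

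As an application, the one-sided goodness-of-fit test based on the $U$-statistic of Gu\c{t}\u{a} and Butucea is shown to be asymptotically minimax in Hilbert--Schmidt distance, for every sequence of null states whose purity tends to zero.
\end{abstract}

\section{Introduction}

Given independent random variables $X_1,\dots,X_n$, a degenerate $U$-statistic of order $r$ is a sum
$$
W=\sum_{|J|=r}h_J(X_i:i\in J)
$$
in which every kernel has mean zero in each of its arguments. For a fixed kernel and an i.i.d.\ sample the limit is a polynomial in Gaussian variables. In nonparametric and high dimensional statistics the kernel changes with $n$, and the limit is often normal \cite{Hall,IS}. A theorem of de Jong \cite{deJong} explains this: if no single variable has much influence, it is enough to check that the normalised statistic has fourth moment tending to $3$. Together with its Wiener chaos version \cite{NP}, this is known as the fourth moment phenomenon.

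Quantum $U$-statistics were introduced by Gu\c{t}\u{a} and Butucea \cite{GB}. For a fixed kernel and a fixed state on $\mathbb{C}^d$ they proved convergence in moments to a polynomial in canonical variables, and convergence in distribution for non-degenerate kernels and kernels of order two. Such observables are now a basic tool for testing states whose dimension grows with the sample size \cite{BOW}, a regime which the limit theorem of \cite{GB} does not cover.

In this work we determine how many moments decide the asymptotic normality of a degenerate quantum $U$-statistic with vanishing influences, with no restriction on dimensions or states. The answer is $2r+2$, so that, unlike the classical answer, it depends on the order. The main result, Theorem \ref{th.main}, assumes that the statistics computed from subsamples have bounded mixed moments up to order $2r+4$. It says that a family of statistics of orders at most $r$ converges to a Gaussian state, in the sense of Weyl operators, if and only if its mixed moments of even order up to $2r+2$ converge to those of that state. For a single statistic of order two this becomes a \emph{sixth moment theorem}: the limit is $N(0,1)$ exactly when the sixth moment tends to $15$.

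Four further results show the role of the hypotheses. In all of them the influences vanish.
\begin{enumerate}
\item Under the same moment bound, $2r+1$ moments do not suffice, for any $r$ (Theorem \ref{th.sharp}). In particular de Jong's criterion fails for every $r\geq2$.
\item Without a moment bound, no finite number of moments suffices, already for $r=2$ (Theorem \ref{th.unbounded}).
\item If we bound all moments of $W$ itself and assume nothing about subsamples, then $4r$ moments suffice (Theorem \ref{th.4r}).
\item If $W$ commutes with the state, the fourth moment suffices, with no moment bound and with the classical error estimate (Theorem \ref{th.commuting}). The terms of $W$ need not commute with each other.
\end{enumerate}

The last of these applies to the test for a given state $\rho$ proposed in \cite{GB}, whose local power was left there for later study. When $\Tr\rho^2\to0$ we compute the limiting power of its one-sided version, and prove that no measurement has a larger worst case power against alternatives separated in Hilbert--Schmidt distance (Theorem \ref{th.test}).

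The closest classical work is the quantitative and multivariate form of de Jong's theorem due to D\"obler and Peccati \cite{DP}; see also \cite{Dobler}. The non-commutative fourth moment theorems known to us concern Wigner and $q$-Gaussian chaoses \cite{KNPS,DNN,Zhao}, where the state is a trace. For tensor products there are central limit theorems for sums of one-body observables \cite{GvW,GVV}, for short range hamiltonians \cite{HMH} and for random spin hamiltonians \cite{ES}. Variance expansions, concentration bounds and non-degenerate moderate deviations for quantum $U$-statistics are obtained in \cite{DWC}. We know of no earlier finite moment criterion for degenerate quantum $U$-statistics.

Section \ref{sec.classical} recalls the classical results and section \ref{sec.def} sets up the quantum problem. In section \ref{sec.algebra} we put a commutative product on the Hoeffding decomposition and prove the two main lemmas. They say that the fourth moment controls the commutation relations, and that an $r$-body observable is asymptotically a differential operator of order $r$. The limit theorems follow in section \ref{sec.main}, the counterexamples in section \ref{sec.sharp}, and the commuting case in section \ref{sec.commuting}. Section \ref{sec.test} treats the testing problem.

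\section{Classical degenerate U-statistics}\label{sec.classical}

We write $\Ec$ for classical expectations, $[n]=\{1,\dots,n\}$, and $d_W$ for the Wasserstein distance defined by $1$-Lipschitz test functions.

\begin{theorem}[\cite{deJong,DP}]\label{th.dejong}
Let $W$ be a classical degenerate $U$-statistic of order $r$ with variance $1$ and finite fourth moment. Put $\delta^2=\max_i\sum_{J\ni i}\Ec h_J^2$. Then
$$
d_W(W,N(0,1))\leq C_r\left(|\Ec W^4-3|^{1/2}+\delta\right).
$$
\end{theorem}

The proof in \cite{DP} rests on the following form of Stein's method, which we use in section \ref{sec.commuting}.

\begin{theorem}[{\cite[Theorem 2.1 and Lemma 2.2]{DP}}]\label{th.stein}
Let $(X,Y)$ be an exchangeable pair with $\Ec X^2=1$, $\Ec X^4<\infty$ and $\Ec(Y|X)=(1-\lambda)X$, where $\lambda>0$. Put $\gamma=\frac1{2\lambda}\Ec((Y-X)^2|X)-1$. Then
$$
d_W(X,N(0,1))\leq(\Ec\gamma^2)^{1/2}+\frac{\Ec|Y-X|^3}{3\lambda},\qquad
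\frac{\Ec(Y-X)^4}{4\lambda}=3-\Ec X^4+3\Ec(X^2\gamma).
$$
\end{theorem}

\section{Degenerate quantum U-statistics and Gaussian states}\label{sec.def}

Consider $n$ systems, also called sites, with finite dimensional Hilbert spaces $\mathcal{H}_i$ and arbitrary density matrices $\rho_i$. For an operator $X$ on $\bigotimes_i\mathcal{H}_i$ let
$$
\E(X)=\Tr\big((\rho_1\otimes\dots\otimes\rho_n)X\big),\qquad \E_i(X)=\Tr_i(\rho_iX)\otimes\mathbf{1}_i .
$$
The distribution of a selfadjoint operator is its spectral measure in the state $\E$. Spaces, states and operators may depend on $n$, which is omitted from the notation. Orders are fixed, and limits are taken as $n\to\infty$.

\begin{definition}
A degenerate $U$-statistic of order $r\geq1$ is an operator
$$
W=\sum_{J\subset[n],\,|J|=r}W^{(J)},
$$
where $W^{(J)}$ is selfadjoint, acts on the sites in $J$, and satisfies $\E_i(W^{(J)})=0$ for $i\in J$. Its maximal influence $\delta(W)$ and its restriction to a subsample $A\subset[n]$ are given by
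$$
\delta(W)^2=\max_i\sum_{J\ni i}\E\big((W^{(J)})^2\big),\qquad W[A]=\sum_{J\subset A}W^{(J)} .
$$
We call $W$ symmetric if the states are identical and the $W^{(J)}$ are copies of one permutation invariant kernel.
\end{definition}

Symmetric statistics are the components of the Hoeffding decomposition in \cite{GB}. They satisfy $\delta(W)^2=r\E(W^2)/n$.

\begin{definition}
Degenerate $U$-statistics $W_1,\dots,W_s$ satisfy condition $(B_k)$ if $\E(X^*X)$ is bounded, uniformly in $n$, over all products
$$
X=W_{a_1}[A_1]\cdots W_{a_l}[A_l],\qquad l\leq k,\quad a_j\in[s],\quad A_j\subset[n].
$$
\end{definition}

For classical variables, H\"older's and Jensen's inequalities reduce $(B_k)$ to the boundedness of the moments $\E(W_a^{2k})$. In the quantum case $(B_k)$ holds for all $k$ if, for example, $\|W^{(J)}\|\leq Cn^{-r/2}$. Indeed, a product of terms $W^{(J)}$ has zero expectation whenever some site occurs in exactly one factor.

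We now describe the limit. Let $(c_{ab})$ be a positive semidefinite complex $s\times s$ matrix, and choose vectors $\xi_a$ with $\langle\xi_a,\xi_b\rangle=c_{ab}$. Inner products are antilinear in the first argument. On the symmetric Fock space with vacuum $\Omega_0$, let $b_a^*$ be the creation operator of $\xi_a$ and put $B_a=b_a+b_a^*$. Then $[B_a,B_b]=2i\operatorname{Im}c_{ab}$, and the vacuum state $\varphi$ is the Gaussian state with $\varphi(B_aB_b)=c_{ab}$. For a polynomial $p\in\mathbb{C}[z_1,\dots,z_s]$ let $\iota p=p(b_1^*,\dots,b_s^*)\Omega_0$. We have
\begin{equation}\label{eq.D}
B_a\iota p=\iota D_ap,\qquad D_a=z_a+\sum_bc_{ab}\frac{\partial}{\partial z_b},
\end{equation}
and the standard estimate $\|B_a^M\iota p\|\leq C_p^{M+1}\sqrt{M!}$.

\section{The Hoeffding decomposition as an algebra}\label{sec.algebra}

Choose purifications $\Omega_i\in\mathcal{H}_i\otimes\mathcal{H}_i'$ of the states $\rho_i$, with $\mathcal{H}'_i=\mathbb{C}$ if $\rho_i$ is pure. Let $\K$ be the tensor product of these spaces and $\Omega=\bigotimes_i\Omega_i$, so that $\E(X)=\langle\Omega,X\Omega\rangle$. Let $p_i$ be the projection onto $\Omega_i$ at site $i$, and put
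$$
q_i=\mathbf{1}-p_i,\qquad N=\sum_iq_i,\qquad P_J=\prod_{i\in J}q_i\prod_{i\notin J}p_i,\qquad \K_J=P_J\K .
$$
Since $p_iX\Omega=\E_i(X)\Omega$, the orthogonal sum $\K=\bigoplus_J\K_J$ is the Hoeffding decomposition of \cite{GB}. Vectors in $\K_J$ are given the degree $|J|$. For $f\in\K$ we write $\delta(f)=\max_i\|q_if\|$ and $f[A]=\sum_{J\subset A}P_Jf$.

If $W$ is degenerate of order $r$, then $W^{(J)}\Omega\in\K_J$. Thus $f=W\Omega$ is homogeneous of degree $r$, with $\|f\|^2=\E(W^2)$, $\delta(f)=\delta(W)$ and $f[A]=W[A]\Omega$.

For $u=u_0\otimes\Omega_{J^c}\in\K_J$, let $T_u$ be the operator $|u_0\rangle\langle\Omega_J|$ acting on the sites in $J$. Extend $u\mapsto T_u$ linearly and define the product $uv=u\cdot v=T_uv$. The product of vectors in $\K_I$ and $\K_J$ is their juxtaposition in $\K_{I\cup J}$ if $I\cap J=\emptyset$, and is zero otherwise. So $\K$ is a commutative graded algebra with unit $\Omega$. It is the algebra used in coupled cluster theory \cite{CK}.

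From now on, constants $C$ depend only on degrees and on the bounds assumed, never on $n$ or on the dimensions. For vectors, $o(1)$ refers to the norm. We need three elementary facts.
\begin{itemize}
\item[(P1)] $\|uv\|\leq C\|u\|\|v\|$ for vectors of bounded degree. This follows from Cauchy--Schwarz, since a set of bounded size has a bounded number of subsets.
\item[(P2)] An operator acting on the sites in $J$ commutes with $T_u$ if $u\in\K_I$ and $I\cap J=\emptyset$. Hence, for $f_j=W_j\Omega$ and pairwise disjoint sets $A_j$,
$$
W_1[A_1]\cdots W_k[A_k]\Omega=f_1[A_1]\cdots f_k[A_k].
$$
\item[(P3)] If $v$ is homogeneous of degree $m$, then $Wv-fv$ has degree less than $m+r$. Indeed, for $v\in\K_I$ we have $W^{(J)}v=(P_Jf)v$ if $I\cap J=\emptyset$, while otherwise $W^{(J)}v$ has degree at most $|I\cup J|<m+r$.
\end{itemize}

The first lemma shows when multiplication by $f$ behaves like a bosonic creation operator. The idea is familiar from composite bosons \cite{Law} and from Wiener integrals with vanishing contractions \cite{NP,Assaad}. Put
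$$
\kappa(f)=\|f^2\|^2-2\|f\|^4 .
$$

\begin{lemma}\label{lem.ccr}
Let $f,g\in\K$ be homogeneous of fixed positive degrees, and fix $m$.

(i) For every $v$ of degree at most $m$,
$$
\|fv\|^2\geq\|T_f^*v\|^2+\big(\|f\|^2-C\delta(f)^2\big)\|v\|^2 .
$$
In particular $\kappa(f)\geq-C\delta(f)^2\|f\|^2$.

(ii) If $f,g$ are bounded and $\delta(f),\delta(g),\kappa(f),\kappa(g)\to0$, then $[T_g^*,T_f]-\langle g,f\rangle\mathbf{1}$ tends to zero in norm on the vectors of degree at most $m$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis of each $\Omega_i^\perp$, and attach a variable to each basis vector. Give the polynomials in these variables the Bargmann inner product, for which the monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. Then $\K$ is the subspace of polynomials of degree at most one in the variables of each site. Let $\Pi$ be the projection onto it, and let $M_f$ be ordinary multiplication by $f$. The adjoint $M_f^*=\bar f(\partial)$ preserves $\K$, and on $\K$ we have $T_f=\Pi M_f$ and $T_f^*=M_f^*$. The usual Fock space bound gives $\|M_fv\|\leq C\|f\|\|v\|$ in bounded degree.

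For $v\in\K$, the monomials of $M_fv$ which have degree two at site $i$ add up to $M_{q_if}\,q_iv$. Therefore
\begin{equation}\label{eq.collision}
\|(\mathbf{1}-\Pi)M_fv\|^2\leq C\sum_i\|q_if\|^2\|q_iv\|^2\leq Cm\,\delta(f)^2\|v\|^2 .
\end{equation}
Leibniz's rule gives the identity of Newman and Shapiro \cite{NS},
\begin{equation}\label{eq.NS}
\langle M_gu,M_fv\rangle=\sum_\alpha\frac1{\alpha!}\langle M_{\partial^\alpha f}^*u,\,M_{\partial^\alpha g}^*v\rangle .
\end{equation}
Let $r=\deg f$ and $Q^f_l(v)=\sum_{|\alpha|=l}\|M^*_{\partial^\alpha f}v\|^2/\alpha!$. A special case of \eqref{eq.NS} is
\begin{equation}\label{eq.NS2}
\|M_fv\|^2=\|T_f^*v\|^2+\sum_{0<l<r}Q_l^f(v)+\|f\|^2\|v\|^2 .
\end{equation}
Together with \eqref{eq.collision} this proves (i), the last claim being the case $v=f$.

For (ii), let $\Gamma_l=\sum_{|\alpha|=l}|\partial^\alpha f\rangle\langle\partial^\alpha f|/\alpha!$. Taylor expansion gives $\|M_h^*v\|^2=\sum_\beta|\langle h,\partial^\beta v\rangle|^2/\beta!$, and a computation on monomials gives $\sum_\beta\|\partial^\beta v\|^2/\beta!\leq2^m\|v\|^2$. Hence
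$$
Q_l^f(v)=\sum_\beta\frac1{\beta!}\langle\partial^\beta v,\Gamma_l\partial^\beta v\rangle\leq2^m\|\Gamma_l\|\|v\|^2,\qquad Q_l^f(f)=\Tr\Gamma_l^2 .
$$
For $0<l<r$, \eqref{eq.collision} and \eqref{eq.NS2} give $\Tr\Gamma_l^2\leq\kappa(f)+C\delta(f)^2\to0$. So $Q_l^f\to0$ uniformly on unit vectors of bounded degree. The same holds for $Q^g_l$ when $0<l<\deg g$.

Now let $u,v\in\K$ be unit vectors of bounded degree. By \eqref{eq.collision}, the left side of \eqref{eq.NS} is $\langle u,T_g^*T_fv\rangle+o(1)$. The term $\alpha=0$ on the right is $\langle u,T_fT_g^*v\rangle$. If $\deg f=\deg g$, the terms with $|\alpha|=\deg f$ add up to $\langle g,f\rangle\langle u,v\rangle$; if the degrees differ then $\langle g,f\rangle=0$. For any other $l$, the terms with $|\alpha|=l$ contribute at most $(Q_l^f(u)Q_l^g(v))^{1/2}$, where one factor is $o(1)$ and the other is bounded. All estimates are uniform in $u,v$.
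\end{proof}

The quantity $\kappa$ is controlled by the fourth moment. By (P3), $W^2\Omega=\|f\|^2\Omega+e+f^2$, where the components of $e$ have degrees between $1$ and $2r-1$. Taking norms we get
\begin{equation}\label{eq.fourth}
\E(W^4)-3\E(W^2)^2=\|e\|^2+\kappa(f).
\end{equation}

An operator on a commutative algebra has order at most $r$ if its iterated commutators with more than $r$ multiplication operators vanish. An $r$-body observable need not have this property, because it can empty a site and so change which later products vanish. We show that the property holds asymptotically, by a random partition of the sites as in classical decoupling \cite{dlPG}.

Let $f_1,\dots,f_k$ be homogeneous of positive degrees $r_1,\dots,r_k$. Colour the sites independently and uniformly with $k$ colours, let $A_j$ be the set of sites of colour $j$, and put $F_j=k^{r_j}f_j[A_j]$. For $S\subset[k]$ write $f^S=\prod_{j\in S}f_j$ and $F^S=\prod_{j\in S}F_j$. Then
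\begin{equation}\label{eq.colour}
F^S=\sum_{\mathbf{J}}\frac{1_{E_{\mathbf{J}}}}{\mathsf{P}(E_{\mathbf{J}})}\,f_{\mathbf{J}},\qquad\text{so that}\qquad\Ec F^S=f^S .
\end{equation}
Here $\mathbf{J}=(J_j)_{j\in S}$ runs over the families of disjoint sets with $|J_j|=r_j$, $f_{\mathbf{J}}=\prod_{j\in S}P_{J_j}f_j$, and $E_{\mathbf{J}}$ is the event that $J_j\subset A_j$ for all $j\in S$. Its probability is $\prod_{j\in S}k^{-r_j}$.

\begin{lemma}\label{lem.order}
Let $W$ be a sum of operators each acting on at most $r$ sites. Let $k>r$, and let $f_1,\dots,f_k$ be as above, bounded, with $\delta=\max_j\delta(f_j)\to0$. Suppose that $\|WF^S\|\leq C$ for all colourings and all $|S|\leq r$. Then
$$
\sum_{S\subset[k]}(-1)^{|S|}f^{[k]\setminus S}\cdot Wf^S\longrightarrow0 .
$$
\end{lemma}

\begin{proof}
For every colouring and every $R\subset[k]$ with $|R|>r$,
\begin{equation}\label{eq.exact}
\sum_{S\subset R}(-1)^{|S|}F^{R\setminus S}\cdot WF^S=0 .
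\end{equation}
Indeed, each term of $W$ avoids some $A_j$ with $j\in R$. By (P2) it commutes with multiplication by $F_j$, so its contributions for $S\not\ni j$ and for $S\cup\{j\}$ cancel. By \eqref{eq.exact}, (P1) and induction on $|S|$, the vectors $WF^S$ are bounded for all $S$.

We take the expectation of \eqref{eq.exact} with $R=[k]$. Fix $S\neq[k]$ and put $V=WF^S$, so that $\Ec V=Wf^S$. It remains to show that
$$
\Ec\big(F^{[k]\setminus S}\cdot V\big)-f^{[k]\setminus S}\cdot\Ec V=\sum_{\mathbf{J}}f_{\mathbf{J}}\cdot V_{\mathbf{J}},\qquad V_{\mathbf{J}}=\Ec(V|E_{\mathbf{J}})-\Ec V,
$$
tends to zero, where the families $\mathbf{J}$ are indexed by $[k]\setminus S$.

Let $V=\sum_{I\subset[n]}\hat V_I$ be the classical Hoeffding decomposition of $V$ as a vector valued function of the independent colours. The event $E_{\mathbf{J}}$ prescribes the colours on the union $\cup\mathbf{J}$ of the family. So $V_{\mathbf{J}}$ is the value of $\sum_{\emptyset\neq I\subset\cup\mathbf{J}}\hat V_I$ on that event, and
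$$
\|V_{\mathbf{J}}\|^2\leq\mathsf{P}(E_{\mathbf{J}})^{-1}\sum_{\emptyset\neq I\subset\cup\mathbf{J}}\Ec\|\hat V_I\|^2 .
$$
The vector $\sum_{\mathbf{J}}f_{\mathbf{J}}\cdot V_{\mathbf{J}}$ has bounded degree. Its component in a given $\K_L$ involves only the boundedly many families with $\cup\mathbf{J}\subset L$. Therefore
$$
\Big\|\sum_{\mathbf{J}}f_{\mathbf{J}}\cdot V_{\mathbf{J}}\Big\|^2
\leq C\sum_{\mathbf{J}}\|f_{\mathbf{J}}\|^2\|V_{\mathbf{J}}\|^2
\leq C\sum_{I\neq\emptyset}\Ec\|\hat V_I\|^2\sum_{\mathbf{J}:\,\cup\mathbf{J}\supset I}\|f_{\mathbf{J}}\|^2 .
$$
In the inner sum one of the sets $J_j$ contains a prescribed site of $I$, so this sum is at most $C\delta^2$. The total is at most $C\delta^2\Ec\|V\|^2\to0$.
\end{proof}

\section{The central limit theorem}\label{sec.main}

Throughout this section $W_1,\dots,W_s$ are degenerate $U$-statistics of orders at most $r$ such that
\begin{equation}\label{eq.standing}
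\delta(W_a)\to0,\qquad\E(W_aW_b)\to c_{ab}.
\end{equation}
Put $f_a=W_a\Omega$ and $\iota_np=p(f_1,\dots,f_s)\in\K$. For a word $w=(w_1,\dots,w_k)$ in $[s]$, we write $W_w$, $B_w$, $f_w$ and $z_w$ for the corresponding ordered products, and $w\setminus j$ for the word with its $j$-th letter removed. Define the Wick vectors by
\begin{equation}\label{eq.wick}
h_\emptyset=\Omega,\qquad h_{aw}=W_ah_w-\sum_jc_{aw_j}h_{w\setminus j}.
\end{equation}
Thus $h_w=H_w(W)\Omega$ for a fixed non-commutative polynomial $H_w$. Its leading monomial is $w$, and its other monomials are shorter subwords whose lengths have the same parity. By \eqref{eq.D}, $H_w(B)\Omega_0=\iota z_w$. By (P3), $h_w-f_w$ has smaller degree than $f_w$, so
\begin{equation}\label{eq.pyth}
\|h_w-f_w\|^2=\|h_w\|^2-\|f_w\|^2 .
\end{equation}

\begin{lemma}\label{lem.wick}
Assume \eqref{eq.standing}. Let $k\geq2$, and suppose that $\E(W_w)\to\varphi(B_w)$ for all words of even length at most $2k$. Then, for all words $w$ and all polynomials $p,q$,
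\begin{equation}\label{eq.isometry}
T_{f_a}^*f_w=\sum_jc_{aw_j}f_{w\setminus j}+o(1),\qquad\langle\iota_np,\iota_nq\rangle\to\langle\iota p,\iota q\rangle .
\end{equation}
Moreover $h_w=f_w+o(1)$ for $|w|\leq k$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq.fourth} tends to zero for each $W_a$. By Lemma \ref{lem.ccr}(i) this forces $\kappa(f_a)\to0$. Lemma \ref{lem.ccr}(ii) and $T_{f_a}^*\Omega=0$ give the first relation in \eqref{eq.isometry}. The second follows by induction on the degree, because $b_a$ obeys the same rule exactly. For $|w|\leq k$, the number $\|h_w\|^2$ is a fixed combination of even moments of order at most $2k$. So both terms on the right of \eqref{eq.pyth} tend to $\|\iota z_w\|^2$.
\end{proof}

\begin{theorem}[$2r+2$ moments]\label{th.main}
Let $W_1,\dots,W_s$ be degenerate $U$-statistics of orders at most $r$ which satisfy \eqref{eq.standing} and $(B_{r+2})$. The following are equivalent.

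(a) $\E(W_w)\to\varphi(B_w)$ for all words of length $4,6,\dots,2r+2$.

(b) For all $l\geq1$, $a_1,\dots,a_l\in[s]$ and $t_1,\dots,t_l\in\mathbb{R}$,
$$
\E\big(e^{it_1W_{a_1}}\cdots e^{it_lW_{a_l}}\big)\longrightarrow\varphi\big(e^{it_1B_{a_1}}\cdots e^{it_lB_{a_l}}\big).
$$
\end{theorem}

\begin{proof}
Assume (a), so that Lemma \ref{lem.wick} applies with $k=r+1$. We claim that for every word $w$,
\begin{equation}\label{eq.field}
W_af_w=f_af_w+\sum_jc_{aw_j}f_{w\setminus j}+o(1).
\end{equation}

\emph{Short words.} Let $|w|\leq r$ and $e_w=h_w-f_w$. We know that $e_w\to0$. The norm of $W_a$ may be very large, so we must check that $W_ae_w\to0$ as well. By \eqref{eq.colour} and (P2), $f_w$ is a constant multiple of an average of vectors $W_{w_1}[A_1]\cdots W_{w_{|w|}}[A_{|w|}]\Omega$. Hence $(B_{r+2})$ bounds both $W_a^2f_w$ and $W_a^2h_w$, and
$$
\|W_ae_w\|^2\leq\|e_w\|\,\|W_a^2e_w\|\to0 .
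$$
Now \eqref{eq.field} follows from \eqref{eq.wick}, since $|aw|\leq r+1$.

\emph{Long words.} Let $k=|w|>r$, and suppose that \eqref{eq.field} holds for shorter words. We apply Lemma \ref{lem.order} to $W_a$ and $f_{w_1},\dots,f_{w_k}$. Its hypothesis follows from (P2) and $(B_{r+1})$. For $S\subset[k]$ let
$$
R_S=f_af^S+\sum_{j\in S}c_{aw_j}f^{S\setminus\{j\}} .
$$
Since $k\geq2$, the sums $\sum_S(-1)^{|S|}$ and $\sum_{S\ni j}(-1)^{|S|}$ vanish. So $\sum_S(-1)^{|S|}f^{[k]\setminus S}R_S=0$, and the lemma gives
$$
\sum_{S\subset[k]}(-1)^{|S|}f^{[k]\setminus S}\cdot(W_af^S-R_S)\to0 .
$$
The terms with $S\neq[k]$ tend to zero by the induction hypothesis and (P1). Hence so does the term $S=[k]$, which proves \eqref{eq.field}.

\emph{Exponentials.} Relation \eqref{eq.field} says that $W_a\iota_np-\iota_nD_ap\to0$ for every polynomial $p$. Let $p_M(t)=\sum_{j\leq M}(itD_a)^jp/j!$. Integrating the derivative of $t\mapsto e^{-itW_a}\iota_np_M(t)$ and using \eqref{eq.isometry}, we obtain
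$$
\limsup_n\big\|e^{itW_a}\iota_np-\iota_np_M(t)\big\|\leq\frac{|t|^{M+1}}{(M+1)!}\|B_a^{M+1}\iota p\| .
$$
The right side also bounds $\|e^{itB_a}\iota p-\iota p_M(t)\|$, and it tends to zero as $M\to\infty$. Applying this to one factor after another, we find for each $\epsilon>0$ a polynomial $p$ such that
$$
\limsup_n\Big\|\prod_je^{it_jW_{a_j}}\Omega-\iota_np\Big\|\leq\epsilon,\qquad
\Big\|\prod_je^{it_jB_{a_j}}\Omega_0-\iota p\Big\|\leq\epsilon .
$$
Since $\langle\Omega,\iota_np\rangle\to\langle\Omega_0,\iota p\rangle$, this proves (b).

Conversely, assume (b). For $|w|\leq r$, condition $(B_{r+2})$ gives
$$
\Big\|\Big(W_a-\frac{e^{itW_a}-\mathbf{1}}{it}\Big)W_w\Omega\Big\|\leq\frac{|t|}2\|W_a^2W_w\Omega\|\leq C|t|,
$$
and the same estimate holds for the $B_a$. By induction on the length, for $|w|\leq r+1$ and $\epsilon>0$ there is a linear combination $Y$ of products of exponentials, independent of $n$, with $\|(W_w-Y(W))\Omega\|\leq\epsilon$ and $\|(B_w-Y(B))\Omega_0\|\leq\epsilon$. Every moment of order at most $2r+2$ is an inner product of two such vectors $W_w\Omega$. This gives (a).
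\end{proof}

\begin{corollary}\label{cor.single}
Let $W$ be degenerate of order $r$, with $\E(W^2)\to1$, $\delta(W)\to0$ and $(B_{r+2})$. Then $W\law N(0,1)$ if and only if
$$
\E(W^{2k})\to(2k-1)!!,\qquad k=2,\dots,r+1 .
$$
For $r=2$ this is equivalent to the single condition $\E(W^6)\to15$.
\end{corollary}

\begin{proof}
The first statement is the case $s=1$ of the theorem. For the second we may assume $\|f\|=1$. Lemma \ref{lem.ccr}(i) and \eqref{eq.fourth} give $\|f^2\|^2\geq2-o(1)$ and $\E(W^4)\geq3-o(1)$. Since $\|T_f^*f^2\|\geq\langle f,T_f^*f^2\rangle=\|f^2\|^2$, the same lemma gives $\|f^3\|^2\geq6-o(1)$. The vector $W^3\Omega$ has top component $f^3$, and its inner product with $f$ is $\E(W^4)$. Thus $\E(W^6)\geq6+\E(W^4)^2-o(1)$, and $\E(W^6)\to15$ forces $\E(W^4)\to3$.
\end{proof}

The next theorem makes no reference to subsamples. In place of Lemma \ref{lem.order} it uses the linked cluster argument of many-body theory \cite{CK}.

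\begin{theorem}\label{th.4r}
Let $W$ be degenerate of order $r$, with $\delta(W)\to0$ and $\sup_n\E(W^{2k})<\infty$ for every $k$. If $\E(W^{2k})\to(2k-1)!!$ for $1\leq k\leq2r$, then $W$ converges to $N(0,1)$ in moments and in distribution.
\end{theorem}

\begin{proof}
Here the Wick vectors are $h_k=H_k(W)\Omega$, where $H_k$ are the monic Hermite polynomials. Define $u_k\in\K$ by the identity of formal power series
$$
\sum_kh_k\frac{t^k}{k!}=e^{-t^2/2}e^{tW}\Omega=\exp\Big(\sum_{k\geq1}u_k\frac{t^k}{k!}\Big),
$$
where $\exp$ is taken in the algebra $\K$. Then $u_1=f$. The $h_k$ are bounded by hypothesis, and so are the $u_k$ by (P1).

We first show that
\begin{equation}\label{eq.linked}
\deg u_k\leq1+k(r-1).
\end{equation}
Consider $\log(e^{\sum_Jt_JW^{(J)}}\Omega)$ as a formal series in commuting variables $t_J$. The coefficient of a monomial involving exactly the sets in a family $\mathcal{J}$ can be computed with all other variables set to zero. So it has degree at most $|\cup\mathcal{J}|$. If $\mathcal{J}$ splits into two non-empty families with disjoint unions, the vector inside the logarithm factorises, the logarithm is a sum, and the coefficient vanishes. A connected family of at most $k$ sets of size $r$ covers at most $1+k(r-1)$ sites. This proves \eqref{eq.linked}.

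We now prove by induction that $h_j=f^j+o(1)$ for all $j$. For $j\leq2r$ this is Lemma \ref{lem.wick}. Let $j>2r$ and assume it for smaller indices. Then $u_k\to0$ for $2\leq k<j$, so
$$
h_j=f^j+u_j+o(1),\qquad h_{j+1}=f^{j+1}+(j+1)fu_j+u_{j+1}+o(1).
$$
By \eqref{eq.isometry}, the Gram matrix of $h_0,\dots,h_{j-1}$ converges to the Gaussian one. Hence all moments up to order $2j-2$ converge to the Gaussian moments. In particular $\langle h_{j-2},h_j\rangle\to0$, which means that $\langle f^{j-2},u_j\rangle\to0$. Using \eqref{eq.isometry} again,
$$
\langle h_{j-1},h_{j+1}\rangle=(j+1)(j-1)\langle f^{j-2},u_j\rangle+\langle f^{j-1},u_{j+1}\rangle+o(1)\longrightarrow0 .
$$
The second inner product on the right is zero by \eqref{eq.linked}, because $j>2r$ is equivalent to $1+(j+1)(r-1)<(j-1)r$.

By \eqref{eq.wick}, the identity $\langle Wh_{j-1},h_j\rangle=\langle h_{j-1},Wh_j\rangle$ reads
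$$
\|h_j\|^2+(j-1)\langle h_{j-2},h_j\rangle=\langle h_{j-1},h_{j+1}\rangle+j\|h_{j-1}\|^2 .
$$
Thus $\|h_j\|^2\to j!$, and \eqref{eq.pyth} completes the induction. All moments therefore converge to those of $N(0,1)$, which is determined by its moments.
\end{proof}

\section{Optimality}\label{sec.sharp}

The first example contains an interaction which has no effect until $r$ copies of the vector $W\Omega$ are present.

\begin{theorem}\label{th.sharp}
For every $r\geq1$ there are symmetric degenerate $U$-statistics of order $r$, satisfying $(B_k)$ for all $k$, whose first $2r+1$ moments converge to those of $N(0,1)$ and which do not converge in distribution to $N(0,1)$. The states can be chosen pure, or faithful.
\end{theorem}

\begin{proof}
Let each site have an orthonormal basis consisting of the state vector $\Omega_i$ and vectors $e_{j\alpha}$, with $0\leq j\leq r$ and $1\leq\alpha\leq n$. Write $e_{j\alpha}^{(i)}$ for the corresponding vector in $\K_{\{i\}}$, and $y_{j\alpha}=n^{-1/2}\sum_ie^{(i)}_{j\alpha}$. Define
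$$
f=n^{-1/2}\sum_\alpha y_{1\alpha}y_{2\alpha}\cdots y_{r\alpha},\qquad
g=n^{-1/2}\sum_\alpha y_{0\alpha}y_{2\alpha}\cdots y_{r\alpha},
$$
$$
L=\sum_i\sum_\alpha|e_{0\alpha}\rangle\langle e_{1\alpha}|^{(i)},\qquad W=T_f+T_f^*+L^r+L^{*r}.
$$
The one-site operator in $L$ has square zero. Thus $W$ is a sum of tensor products of mean zero operators on $r$ distinct sites, and it is a symmetric degenerate $U$-statistic. The restriction of $L$ to any subsample has norm at most $m$ on vectors of degree at most $m$. With (P1), this shows that the operators $W[A]$ are uniformly bounded in each degree. So $(B_k)$ holds for all $k$.

The monomials $y^\gamma$ are orthogonal, with $\|y^\gamma\|^2=\gamma!\prod_{l<|\gamma|}(1-l/n)$. Hence $f\perp g$, both vectors have norm tending to $1$ and vanishing influences, and
$$
\|f^2\|^2=\|g^2\|^2=(1+o(1))\frac{2n(n-1)+2^rn}{n^2}\to2 .
$$
So Lemma \ref{lem.ccr}(ii) applies to $f$ and $g$. Moreover $L$ and $L^*$ are derivations of $\K$, with $Lf=g$, $L^*g=f$ and $Lg=L^*f=0$. Consequently, on each polynomial in $(z_1,z_2)=(f,g)$, the operator $W$ acts up to $o(1)$ as $z_1+\partial_1+z_2^r\partial_1^r+z_1^r\partial_2^r$. As $W$ is bounded in each degree, its moments converge to the vacuum moments of the two-mode operator
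$$
H=B+b_2^{*r}b_1^r+b_1^{*r}b_2^r,\qquad B=b_1+b_1^* .
$$
We have $H^k\Omega_0=B^k\Omega_0$ for $k\leq r$, and $H^{r+1}\Omega_0=B^{r+1}\Omega_0+r!\,b_2^{*r}\Omega_0$. The first $2r+1$ limiting moments are therefore Gaussian, while
$$
\E(W^{2r+2})\to(2r+1)!!+(r!)^3 .
$$
Since all moments are bounded, this excludes convergence to $N(0,1)$.

To obtain faithful states, mix the one-site state with a proportion $\epsilon$ of the maximally mixed state, and replace $W^{(J)}$ by $\prod_{i\in J}(\mathrm{id}-\E_i)W^{(J)}$. For fixed $n$, the finitely many mixed moments of the $W[A]$ of order at most $n$ are continuous in $\epsilon$. Choose $\epsilon>0$ so that they change by at most $1/n$.
\end{proof}

The second example shows that $(B_{r+2})$ cannot be dropped, or replaced by a bound on finitely many moments of $W$. It uses a very strong interaction to confine the statistic to a subspace, as in the quantum Zeno effect.

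\begin{theorem}\label{th.unbounded}
For every $M\geq1$ there are degenerate $U$-statistics of order two, with $\delta(W)\to0$, whose first $2M$ moments converge to those of $N(0,1)$ and which do not converge in distribution to $N(0,1)$.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/2\rfloor\geq2$; we use only the first $2m$ sites. Site $i$ carries the space $\mathcal{F}\oplus\mathcal{F}'$. Here $\mathcal{F}$ consists of the polynomials of degree at most $M$ in $x_i=(x_{i1},\dots,x_{im})$, with the Bargmann inner product, and $\mathcal{F}'$ is a copy of $\mathcal{F}$. The state is the constant $1\in\mathcal{F}$. A site in $\mathcal{F}'$ is called flagged. Let $\phi_i$ map $\mathcal{F}$ identically onto $\mathcal{F}'$, and let $a_{i\alpha}^*$ be multiplication by $x_{i\alpha}$ followed by truncation to degree $M$. Both operators are zero on $\mathcal{F}'$.

For $2\leq j\leq m$, let $C_j$ be the projection, on sites $1$ and $j$, onto the orthogonal complement in $\mathcal{F}\otimes\mathcal{F}$ of the polynomials in $x_1+x_j$. Put
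$$
T=m^{-3/2}\sum_\alpha\sum_{i\leq m<j\leq 2m}a_{i\alpha}^*a_{j\alpha}^*,\qquad
A=\sum_{j=2}^m\phi_1\phi_jC_j,\qquad
W=T+T^*+\lambda(A+A^*).
$$
For every real $\lambda$ this is a degenerate $U$-statistic of order two, with variance $1$ and $\delta(W)^2=1/m$.

Let $\mathcal{U}$ be the subspace with no flags, and $\mathcal{U}'$ the subspace where site $1$ and exactly one other site are flagged. Both are invariant under $T+T^*$. Also $A\mathcal{U}\subset\mathcal{U}'$, $A^*\mathcal{U}'\subset\mathcal{U}$ and $A\mathcal{U}'=A^*\mathcal{U}=0$. We work in $\mathcal{U}\oplus\mathcal{U}'$. There the kernel of $A+A^*$ is the sum of $\mathcal{V}=\mathcal{U}\cap\ker A$ and a subspace of $\mathcal{U}'$.

The terms of $A$ map $\mathcal{U}$ into orthogonal subspaces. So $\mathcal{V}$ consists of the polynomials in $\mathcal{U}$ which depend on $x_1,\dots,x_m$ only through their sum. Such a polynomial has degree at most $M$ in $x_1$, and hence total degree at most $M$ in $x_1,\dots,x_m$. It follows that $T^{M+1}\Omega\perp\mathcal{V}$. For $k\leq M$ no truncation occurs, so $T^k\Omega\in\mathcal{V}$, and differentiation gives
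$$
T^*T^k\Omega=k\Big(1+\frac{k-1}m\Big)T^{k-1}\Omega .
$$
Thus the first $2M$ moments of $W$ do not depend on $\lambda$, and they converge to the Gaussian ones.

Let $P$ be the projection onto $\ker(A+A^*)$, and let $\lambda\to\infty$ with $n$ fixed. By the Schur complement formula for the resolvent, the distribution of $W$ converges to that of $P(T+T^*)P$. This operator preserves the span of $\Omega,\dots,T^M\Omega$, so its distribution is supported on at most $M+1$ points. Choose $\lambda=\lambda_n$ so that the two distributions are within L\'evy distance $1/n$. Then every weak limit of the distributions of $W$ is supported on at most $M+1$ points.
\end{proof}

\section{Statistics which commute with the state}\label{sec.commuting}

These examples depend on $W$ not commuting with the state. When it does commute, Theorem \ref{th.dejong} holds unchanged. This covers all degenerate $U$-statistics in the maximally mixed state, where the distribution of $W$ is its density of states.

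\begin{theorem}\label{th.commuting}
Let $W$ be a degenerate $U$-statistic of order $r$, with $\E(W^2)=1$, which commutes with $\rho_1\otimes\dots\otimes\rho_n$. Then
$$
d_W(W,N(0,1))\leq C_r\left(|\E(W^4)-3|^{1/2}+\delta(W)\right).
$$
\end{theorem}

\begin{proof}
We construct a classical exchangeable pair and follow \cite{DP}. Let $E_x$ be the spectral projections of $W$, and define
$$
\mathsf{P}(X=x,Y=y)=\frac1n\sum_i\E\big(E_x\,\E_i(E_y)\big)=\langle E_x\Omega,(\mathbf{1}-N/n)E_y\Omega\rangle .
$$
These numbers are non-negative, because $E_x$ commutes with the state and $\E_i(E_y)\geq0$. By the second expression they are then symmetric in $x,y$, and both marginals equal the distribution of $W$. Since $NW\Omega=rW\Omega$, we have $\Ec(Y|X)=(1-\lambda)X$ with $\lambda=r/n$. For every real function $g$,
$$
\Ec\big(g(X)(Y-X)^2\big)=\frac1n\langle g(W)\Omega,(2r-N)W^2\Omega\rangle .
$$
Insert $W^2\Omega=\Omega+e+f^2$ and note that $(2r-N)f^2=0$. In the notation of Theorem \ref{th.stein} we get
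$$
\Ec(g(X)\gamma)=\Big\langle g(W)\Omega,\Big(\mathbf{1}-\frac N{2r}\Big)e\Big\rangle .
$$
The choices $g(X)=\gamma$ and $g(X)=X^2$ give $\Ec\gamma^2\leq\|e\|^2$ and $\Ec(X^2\gamma)\leq\|e\|^2$. By \eqref{eq.fourth} and Lemma \ref{lem.ccr}(i), $\|e\|^2\leq|\E(W^4)-3|+C\delta(W)^2$. Finally, Cauchy--Schwarz gives $\Ec|Y-X|^3/\lambda\leq(2\Ec(Y-X)^4/\lambda)^{1/2}$. The two parts of Theorem \ref{th.stein} now yield the claim.
\end{proof}

\section{Application to quantum statistics}\label{sec.test}

We are given $n$ copies of an unknown state $\sigma$ on $\mathbb{C}^d$, and a known state $\rho$. For a fixed $a>0$ we test
$$
H_0:\sigma=\rho\qquad\text{against}\qquad H_1:\|\sigma-\rho\|_2^2\geq a/n .
$$
Both $d$ and $\rho$ may depend on $n$. Let $S$ be the swap of two systems, and put
$$
K_\rho=S-\rho\otimes\mathbf{1}-\mathbf{1}\otimes\rho+\Tr(\rho^2)\mathbf{1},\qquad
Z_\rho=\binom n2^{-1/2}\sum_{i<j}K_\rho^{(ij)} .
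$$
This is the kernel of \cite{GB}, with its off-diagonal terms normalised so that $\Tr(\sigma^{\otimes2}K_\rho)=\|\sigma-\rho\|_2^2$. It is known that $O(\epsilon^{-2})$ copies suffice to detect Hilbert--Schmidt distance $\epsilon$ \cite{BOW}, and lower bounds on rates are given in \cite{OW,OWa}. We prove exact asymptotic optimality, in the sense of \cite{IS}. Let $\Phi$ be the standard normal distribution function, $0<\alpha<1$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th.test}
Suppose that $\Tr\rho^2\to0$. The test which measures $Z_\rho$ and rejects when the outcome exceeds $z_\alpha$ has asymptotic level $\alpha$, and its minimal power over $H_1$ tends to $\Phi(a/\sqrt2-z_\alpha)$. For every sequence of tests of asymptotic level at most $\alpha$, the upper limit of the minimal power is at most this number.
\end{theorem}

\subsection{The limiting power}

Let $\Tr\sigma^2\to0$. In the state $\sigma^{\otimes n}$ the statistic $Z_\sigma$ is degenerate, and it commutes with the state. Its variance tends to $1$ because $\|K_\sigma-S\|\to0$.

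In the expansion of $\E(Z_\sigma^4)$, every site which occurs must occur at least twice. Terms with at most three sites contribute $O(1/n)$. With four sites, the four pairs form either two double edges or a $4$-cycle. The double edges contribute $3+o(1)$. For a $4$-cycle, the product of the first three swaps is a cyclic permutation of length four, so the product of all four is not the identity. Its expectation is therefore at most $\Tr\sigma^2$. Hence $\E(Z_\sigma^4)\to3$, and Theorem \ref{th.commuting} gives $Z_\sigma\law N(0,1)$. (This limit is closely related to Kerov's theorem on the character of a transposition \cite{Kerov}, treated by Stein's method in \cite{Fulman}.)

For general $\sigma$ put $\Delta=\sigma-\rho$ and $\theta=\|\Delta\|_2^2$. The Hoeffding decomposition is
$$
Z_\rho=\binom n2^{1/2}\theta+R+Z_\sigma,\qquad R=(n-1)\binom n2^{-1/2}\sum_i\big(\Delta^{(i)}-\Tr(\sigma\Delta)\big),
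$$
and $\E(R^2)\leq2n\theta\|\sigma\|$. If $n\theta\to b<\infty$, then $\Tr\sigma^2\to0$ and $\E(R^2)\to0$. Since $Z_\sigma$ commutes with the state, $\|Re^{itZ_\sigma}\Omega\|=\|R\Omega\|$. Duhamel's formula then gives $\|(e^{it(Z_\sigma+R)}-e^{itZ_\sigma})\Omega\|\leq|t|\|R\Omega\|$. Therefore
\begin{equation}\label{eq.power}
Z_\rho\law N(b/\sqrt2,1)\qquad\text{whenever }n\|\sigma-\rho\|_2^2\to b .
\end{equation}
If $n\theta\to\infty$, the variance of $Z_\rho$ is $O(n\theta)$, and the power tends to $1$ by Chebyshev's inequality. Passing to subsequences, we conclude that the level tends to $\alpha$ and that the minimal power has lower limit at least $\Phi(a/\sqrt2-z_\alpha)$.

\subsection{The bound for arbitrary tests}

\emph{A prior.} Fix $b>a$, and put $\mu=b/\sqrt2$, $D=\lceil n/b\rceil$, $\nu=n+n^{2/3}$ and $\beta=\nu/D$. Let $g_1,\dots,g_D$ be independent circular complex Gaussian vectors with covariance $\rho$, and define
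$$
\tau=\frac1D\sum_lg_lg_l^*,\qquad\sigma=\tau/\Tr\tau .
$$
The centred matrices $\eta_l=g_lg_l^*-\rho$ satisfy $\Ec\|\eta_l\|_2^2=1$ and $\Ec\|\eta_l\|_2^4\leq C$. For selfadjoint $X$ they also satisfy $\Ec(\Tr\eta_lX)^2=\Tr(\rho X\rho X)\leq\|\rho\|^2\|X\|_2^2$. So $D\|\tau-\rho\|_2^2$ has mean $1$ and variance at most $C/D+2\|\rho\|^2$, while $\Tr\tau$ has mean $1$ and variance $\Tr(\rho^2)/D=o(1/D)$. It follows that $n\|\sigma-\rho\|_2^2\to b$ in probability.

On $\bigoplus_m(\mathbb{C}^d)^{\otimes m}$ consider the states
$$
\omega_\tau=e^{-\nu\Tr\tau}\bigoplus_m\frac{\nu^m}{m!}\tau^{\otimes m},\qquad\bar\omega=\Ec\,\omega_\tau .
$$
The first describes a Poisson number $m$ of copies of $\sigma$. Under both $\omega_\rho$ and $\bar\omega$, the number $m$ has mean $\nu$ and variance $O(n)$, so $m\geq n$ with probability tending to $1$. Any test of $H_0$ against $H_1$ can be applied to the first $n$ copies. It therefore suffices to bound the asymptotic power of level $\alpha$ tests of $\omega_\rho$ against $\bar\omega$ by $\Phi(\mu-z_\alpha)$, and then to let $b\downarrow a$.

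\emph{The likelihood ratio.} The weight $e^{-\beta\|g_l\|^2}$ has mean $\det(1+\beta\rho)^{-1}$, and it changes the covariance of $g_l$ to $\rho(1+\beta\rho)^{-1}$. For Gaussian vectors of covariance $\Sigma$, Wick's formula and Jucys' identity \cite{Jucys} give
$$
\Ec\,\tau^{\otimes m}=\Sigma^{\otimes m}\sum_{\pi}D^{\mathrm{cycles}(\pi)-m}\pi=\Sigma^{\otimes m}\prod_{k=1}^m(1+X_k/D),\qquad X_k=\sum_{i<k}S^{(ik)},
$$
where $\pi$ runs over the permutations of the $m$ factors, and the $X_k$ commute. Hence $\bar\omega=\omega_\rho L$, with
$$
L=e^\nu\det(1+\beta\rho)^{-D}\,\big((1+\beta\rho)^{-1}\big)^{\otimes m}\prod_{k=1}^m(1+X_k/D).
$$
Let $Z$ be the statistic $Z_\rho$ computed from all $m$ copies, with $Z=0$ if $m<2$. The operators $\omega_\rho$, $L$, $Z$, the $X_k$, and all symmetric functions of the $\rho^{(i)}$ commute. We regard them as random variables, and write $\E_0$ for the expectation under $\omega_\rho$. Conditioning on $m$ and $\tau$ in \eqref{eq.power}, we see that $Z$ is asymptotically $N(0,1)$ under $\omega_\rho$ and $N(\mu,1)$ under $\bar\omega$.

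\emph{An entropy estimate.} Put $\epsilon=n^{-1/4}$. Let $\ell(x)=\log(1+x)$ for $x\geq-\epsilon$, continued to the left by its second order Taylor polynomial at $-\epsilon$. Then $\ell$ is concave and $|\ell''|\leq(1-\epsilon)^{-2}$. Define
$$
\Lambda=\nu-D\Tr\log(1+\beta\rho)-\sum_{k\leq m}\log(1+\beta\rho^{(k)})+\sum_{k\leq m}\ell(X_k/D).
$$
On the event $G=\{X_k\geq-\epsilon D\text{ for all }k\}$ we have $\Lambda=\log L$.

Fix $m$ and write $X_k=X_k'+Y_k$, where $X_k'=(k-1)\rho^{(k)}$ and $Y_k=\sum_{i<k}(S^{(ik)}-\rho^{(k)})$. The $i$-th term of $Y_k$ has norm at most $2$ and second moment $1-\Tr\rho^3$, and it is annihilated by $\E_i$. So $\E(Y_k^2)\leq k-1$ and $\E(Y_k^{16})\leq Ck^8$.

Both $X_k$ and $X'_k$ commute with $\rho^{\otimes m}$. The expectations of products of their spectral projections therefore define a joint probability distribution. Apply Taylor's formula under this distribution. The linear term vanishes because $\E(Y_k\,\ell'(X_k'/D))=0$, and we get
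$$
\E\,\ell(X_k/D)\geq\psi(k-1)-\frac{k-1}{2D^2(1-\epsilon)^2},\qquad\psi(t)=\Tr\rho\log(1+t\rho/D).
$$
The function $\psi$ is increasing, with $0\leq\psi(t)\leq t\Tr(\rho^2)/D$. Thus $\sum_{k\leq m}\psi(k-1)\geq\int_0^m\psi-\psi(m)$, and $\E_0\psi(m)\to0$. By Jensen's inequality,
$$
\E_0\int_0^m\psi\geq\int_0^\nu\psi=\Tr\big((D+\nu\rho)\log(1+\beta\rho)\big)-\nu .
$$
The right side cancels the expectation of the first three terms of $\Lambda$. Since $\E_0\sum_{k\leq m}(k-1)=\nu^2/2$, we conclude that $\E_0\Lambda\geq-b^2/4-o(1)$.

Next, $X_k\geq Y_k$. The min-max principle in each eigenspace of $\rho^{\otimes m}$ shows that the probability of $X_k<-\epsilon D$ is at most that of $Y_k<-\epsilon D$, hence at most $Ck^8(\epsilon D)^{-16}$. So $G^c$ has probability $O(n^{-3})$. As $\Lambda\leq\nu+m^2/D$, Cauchy--Schwarz gives
\begin{equation}\label{eq.entropy}
\E_0(1_G\log L)\geq-\mu^2/2-o(1).
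\end{equation}

\emph{Conclusion.} Let $Z_M$ be $Z$ truncated to $[-M,M]$, and put $V=L\exp(-\mu Z_M+\mu^2/2)$. The limit law of $Z$ under $\bar\omega$ gives $\lim_{M\to\infty}\lim_n\E_0V=1$. Its limit law under $\omega_\rho$ and \eqref{eq.entropy} give $\liminf_n\E_0(1_G\log V)\geq0$. Therefore
$$
\lim_{M\to\infty}\limsup_n\E_0\big(1_G(V-1-\log V)\big)=0 .
$$
The function $v-1-\log v$ is non-negative, and is bounded away from zero outside each neighbourhood of $1$. Hence $L\exp(-\mu Z+\mu^2/2)\to1$ in probability under $\omega_\rho$.

For $\kappa>0$, the power of any test of level $\alpha+o(1)$ is at most
$$
\kappa\alpha+\Tr(\bar\omega-\kappa\omega_\rho)_++o(1)=\kappa\alpha+1-\E_0\min(L,\kappa)+o(1).
$$
With $\kappa=\exp(\mu z_\alpha-\mu^2/2)$, the right side tends to $\Phi(\mu-z_\alpha)$. This completes the proof of Theorem \ref{th.test}.\qed

\section{Conclusions and outlook}

The fourth moment of a degenerate quantum $U$-statistic with small influences does part of its classical work: when it is asymptotically Gaussian, the vector $W\Omega$ generates a bosonic mode. However, $W$ may also contain interactions among as many as $r$ quanta of this mode, and the fourth moment need not detect them. Under the subsample moment bound, the moments up to order $2r+2$ detect all of them, and fewer moments do not.

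Several questions remain open. If we only know that all moments of $W$ itself are bounded, Theorems \ref{th.4r} and \ref{th.sharp} place the number of moments needed between $2r+2$ and $4r$, and we have not determined it for $r\geq2$. We have a rate of convergence only for statistics which commute with the state. Finally, the faithful states in Theorem \ref{th.sharp} are nearly pure. It is natural to ask whether four moments suffice when the ratios of the eigenvalues of each $\rho_i$ stay bounded.

\end{document}
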